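# An exact converse to the Kraft inequality for constrained sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dalai and Leonardi proved that the codeword lengths of a uniquely decodable code for a Markov source with forbidden transitions satisfy a spectral inequality $\rho(\mathbf Q)\le1$. They also showed that this inequality does not guarantee a code for single symbols. We prove that it is necessary and sufficient, equality included, once symbols may be grouped into phrases of variable length. For every irreducible transition graph and positive integer lengths with $\rho(\mathbf Q)\le1$, one finite, uniquely decodable table gives each phrase exactly as many bits as the sum of the lengths of its symbols. We then determine which irreducible first-order Markov sources of positive entropy can be compressed exactly to their entropy rate by a finite binary table. In general neither blocks of fixed length nor prefix-free codes can take the place of these tables.

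## I. Introduction

The theorems of Kraft [1] and McMillan [2] describe exactly the possible codeword lengths of a uniquely decodable code. They also identify the memoryless sources that can be coded with no redundancy, namely those whose probabilities are powers of two.

Dalai and Leonardi [3] observed that both descriptions fail when the source has forbidden transitions, since the code then has fewer sequences to distinguish. They gave three Markov sources for which a fixed assignment of words to symbols violates the Kraft inequality, is uniquely decodable, and attains the entropy rate. They also proved the analogue of McMillan's theorem. If $\mathbf A$ is the adjacency matrix of an irreducible transition graph and $l_1,\dots,l_n$ are the codeword lengths, then
$$\rho(\mathbf Q)\le 1,\qquad Q_{ij}=A_{ij}2^{-l_i}, \tag{1}$$
where $\rho$ is the spectral radius.

Condition (1) is not sufficient for a code on single symbols, and the search for a sufficient condition is left open in [3], [4]. The authors of [3] also ask what is gained by grouping symbols, and whether the exact match with the entropy rate in their examples reflects a general law. Later work gives a spectral necessary condition for finite-state encoders [5] and a finite-block analysis of one of the examples [6]. We know of no converse to (1) that covers equality, which is the case of zero redundancy.

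In this paper we prove such a converse. We keep the feature that motivates [3]: the encoder uses a single table and remembers nothing from one codeword to the next. We allow the entries of the table to be phrases of different lengths. For irreducible graphs, (1) then becomes necessary and sufficient (Theorem 1). From this we obtain all irreducible first-order sources of positive entropy that have a table with zero redundancy (Theorem 2).

## II. A Markov chain example

Let $\mathcal X=\{1,\dots,n\}$ and let $\mathbf A$ be an irreducible $0/1$ matrix. A word is *admissible* if it is a path in the graph of $\mathbf A$. We write $x^-$ and $x^+$ for the first and last symbols of $x$. A *cycle* is any closed path with at least one edge. Codes are binary and logarithms are in base 2.

A *dictionary* is a finite set $\mathcal D$ of nonempty admissible words, called *phrases*, such that every infinite admissible sequence has exactly one prefix in $\mathcal D$. The set $\mathcal X$ is a dictionary. *Expanding* a phrase, that is, replacing it by all its admissible one-symbol extensions, turns a dictionary into a dictionary.

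A *table code* is a dictionary with a map $c$ from phrases to nonempty binary words. It is *uniquely decodable* if different finite sequences of phrases, each with admissible concatenation, have different encodings. The decoder is told neither a state nor the number of phrases. For $\mathcal D=\mathcal X$ this is the definition of [3].

Consider the source on $\{1,2,3\}$ in which each symbol is followed by each of the other two with probability $1/2$. Its entropy rate is one bit, and the lengths $l_i=1$ give $\rho(\mathbf Q)=1$. No code on blocks of $m$ symbols has these lengths, because there are $3\cdot2^{m-1}$ blocks and only $2^m$ words of $m$ bits. Take instead the following table.

| $x$ | 13 | 31 | 32 | 231 | 2121 | 2131 | 2321 | 2132 | 2123 | 2323 |
|---|---|---|---|---|---|---|---|---|---|---|
| $c(x)$ | 10 | 11 | 00 | 001 | 0101 | 1101 | 1011 | 1000 | 0110 | 1110 |

For each of the seven phrases $x$ that begin with 2, add the phrase $1x$ with codeword $0c(x)$. The 17 phrases form a dictionary, and each costs exactly one bit per symbol. The Kraft sum is $3/2$. Nevertheless the code is uniquely decodable, by a criterion that we will use throughout.

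Let $\Omega$ be the set of left-infinite binary sequences, with the uniform probability measure $\mu$. For $S\subseteq\Omega$ and a word $w$, put $Sw=\{\omega w:\omega\in S\}$. The set $\Omega w$ is a *cylinder of depth* $|w|$. A *marker system* consists of nonempty, pairwise disjoint sets $E_1,\dots,E_n$, each a union of cylinders of a common depth $d\ge1$. Put
$$B_j=\bigcup_{i:\,A_{ij}=1}E_i .$$
The *tile* $(j,w)$, of type $j$ and word $w$, is the set $B_jw$.

**Lemma 1.** *Suppose that the codewords are distinct and have at least $d$ bits. Suppose also that the tiles $B_{x^-}c(x)$, $x\in\mathcal D$, are pairwise disjoint and satisfy $B_{x^-}c(x)\subseteq E_{x^+}$. Then the code is uniquely decodable.*

*Proof.* The cylinder $\Omega c(x)$ has depth at least $d$ and meets $E_{x^+}$, so it lies in $E_{x^+}$. Hence
$$\Omega c(x)\subseteq B_{y^-}\quad\text{whenever } xy \text{ is admissible}. \tag{2}$$
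Suppose that two different phrase sequences $x_1,\dots,x_p$ and $y_1,\dots,y_q$ have the same encoding $u$. After cancelling common final phrases we may assume $x_p\ne y_q$. The codewords are distinct, so one of the sequences has at least two phrases, say $p\ge2$. Take $\omega\in B_{y_1^-}$. By (2) and the choice of $\omega$, the sequence $\omega u$ lies in the tiles of both $x_p$ and $y_q$, a contradiction. ∎

The proof describes a decoder that reads from right to left and looks $d$ bits beyond the current codeword.

In the example take $E_1=\Omega1$, $E_2=\Omega00$ and $E_3=\Omega10$. Then $B_1=\Omega0$, $B_2=\Omega\setminus\Omega00$ and $B_3=\Omega\setminus\Omega10$. If $x$ begins with 2, the tiles of $x$ and $1x$ partition $\Omega c(x)$. The lemma applies because of the partitions
$$E_1=B_3 11\sqcup\Omega1011\sqcup\Omega001\sqcup\Omega0101\sqcup\Omega1101,$$
$$E_2=B_3 00\sqcup\Omega1000,\qquad E_3=B_1 10\sqcup\Omega0110\sqcup\Omega1110 .$$

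## III. Converse Kraft inequality for constrained sequences

We now show that every solution of (1) behaves like the example. For a word or a cycle $x$, let $l(x)$ be the sum of the lengths of its symbols. In Section V we will need lengths that are not all positive, so we only require positivity on cycles.

**Theorem 1.** *Let $\mathbf A$ be irreducible, and let $l_1,\dots,l_n$ be integers with $l(\gamma)>0$ for every cycle $\gamma$. There is a uniquely decodable table code with $|c(x)|=l(x)$ for every phrase $x$ if and only if $\rho(\mathbf Q)\le1$.*

*Proof.* Let $S_m=\sum 2^{-l(x)}$, summed over the admissible words of $m$ symbols. Then $S_m=\mathbf 1\mathbf Q^{m-1}(2^{-l_1},\dots,2^{-l_n})^T$. By the Perron–Frobenius theorem, $S_m$ lies between two positive constant multiples of $\rho(\mathbf Q)^m$.

Necessity is Karush's argument [7], as used in [3]. Extend each word $x$ of $m$ symbols by a bounded number of symbols to a concatenation of phrases. Its encoding determines $x$ and has at most $l(x)+C$ bits, for a constant $C$. So at most $2^{t+C+1}$ such words have $l(x)=t$. Only $O(m)$ values of $t$ occur. Thus $S_m=O(m)$ and $\rho(\mathbf Q)\le1$.

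If $\rho(\mathbf Q)<1$, then $S_m<1$ for large $m$, and Kraft's theorem gives a prefix-free code on blocks of $m$ symbols. The case $\rho(\mathbf Q)=1$ is Proposition 1 in the next section. ∎

Theorem 1 extends to irreducible constraints of any finite order, with $\rho(\mathbf Q)$ replaced by $\lim S_m^{1/m}$. Indeed, if $k$ is at least the order and is coprime to the period, then consecutive blocks of $k$ symbols obey an irreducible first-order constraint.

The departure from fixed blocks can also be kept bounded. Suppose the longest phrase has $K$ symbols, and join phrases until at least $m$ symbols have been read. This gives a code with the same properties whose phrases have between $m$ and $m+K-1$ symbols.

## IV. Sufficiency in the case of equality

**Proposition 1.** *Under the hypotheses of Theorem 1, suppose $\rho(\mathbf Q)=1$. There is a marker system such that, for every $T\ge d$, some table code satisfies the hypotheses of Lemma 1 and has $|c(x)|=l(x)\ge T$ for all phrases.*

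We must build a dictionary and a family of tiles that have exactly the same number of members with each first symbol, last symbol and length. We study the two sides separately and then match them.

Vectors are rows unless stated otherwise, and $\mathbf e_i$ is the $i$-th unit vector. *Dyadic* means in $\mathbb Z[1/2]$. Let $R_{ij}=A_{ij}2^{-l_j}$. The matrix $\mathbf R$ is diagonally similar to $\mathbf Q$, so there is a positive column vector $\mathbf r$ with $\mathbf R\mathbf r=\mathbf r$.

We also have to keep track of a period. Let $h$ be the greatest common divisor of the numbers $l(\gamma)$. Let $\varphi(i)$ be the least value of $l_{i_1}+\dots+l_{i_m}$ over paths $1=i_0,i_1,\dots,i_m=i$. It exists because cycles have positive length. For every edge $ij$, the number
$$\lambda_{ij}=\varphi(i)+l_j-\varphi(j)$$
is nonnegative. It is the difference of the lengths of two paths from 1 to $j$. Closing both by the same path shows that it is a multiple of $h$.

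Let $\kappa_j\in\{0,\dots,h-1\}$ be the residue of $l_j-\varphi(j)$ modulo $h$. Then $\kappa_j\equiv-\varphi(i)$ for every predecessor $i$ of $j$. In particular, symbols with a common predecessor have the same $\kappa$. All congruences below are modulo $h$.

**Lemma 2.** *Let $\mathcal V$ be a set of dyadic vectors in $\mathbb R^n$ whose closure contains a positive multiple of each $\mathbf e_i$. If a strictly positive vector $\mathbf g$ is a finite dyadic combination of members of $\mathcal V$, then it is such a combination with nonnegative coefficients.*

*Proof.* Choose $\mathbf v_1,\dots,\mathbf v_n\in\mathcal V$ so close to the multiples of the unit vectors that they form a basis in which $\mathbf g$ has positive coordinates. Add $\mathbf v_{n+1},\dots,\mathbf v_m\in\mathcal V$ so that the system $\sum_k y_k\mathbf v_k=\mathbf g$ has a dyadic solution. Giving the added vectors small positive coefficients produces a strictly positive real solution. The kernel of the system has an integer basis, so dyadic solutions are dense among real ones. ∎

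### A. Tilings

A *tiling* is a finite family $\tau$ of tiles that partition $\Omega$, have pairwise distinct words, and satisfy $|w|\equiv\kappa_j$ for each $(j,w)\in\tau$. Put
$$\tau_j(z)=\sum_{w:\,(j,w)\in\tau}z^{|w|},\qquad \bar{\boldsymbol\tau}=\big(\tau_1(\tfrac12),\dots,\tau_n(\tfrac12)\big),\qquad s_j=\mu(B_j).$$
Taking measures gives
$$\sum_j s_j\bar\tau_j=1. \tag{3}$$
For a word $u$, the family $\tau u=\{(j,wu):(j,w)\in\tau\}$ partitions $\Omega u$.

**Lemma 3.** *There is a marker system that admits a tiling.*

*Proof.* It suffices to find a finite partition into tiles with distinct words for which $|w|-\kappa_j$ is constant modulo $h$. Appending all words of a suitable fixed length then makes the constant zero. Let $\mathrm{pre}(j)$ be the set of predecessors of $j$.

*Case 1: two sets $\mathrm{pre}(j)$ and $\mathrm{pre}(k)$ are disjoint.* Take $b\in\{1,\dots,h\}$ with $b\equiv\kappa_k-\kappa_j$. Let the sets $E_i$ with $i\in\mathrm{pre}(j)$ partition $\Omega\setminus\Omega0^{2h}$. Let those with $i\in\mathrm{pre}(k)$ partition $\Omega0^{4h-b}$. Put any remaining ones inside $\Omega10^{2h}$. These three regions are disjoint, and
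$$\Omega=B_j\sqcup B_j0^{2h}\sqcup B_k0^{b}$$
is a partition of the required kind.

*Case 2: any two sets of predecessors meet.* Then all $\kappa_j$ are equal. If $\mathrm{pre}(1)=\mathcal X$, let the $E_i$ partition $\Omega$ and use the single tile $B_1=\Omega$.

Otherwise some $\mathrm{pre}(k)$ contains a symbol outside $\mathrm{pre}(1)$, and by assumption it also contains one inside. Let $Y$ be the set of nonzero words of $h$ bits. For $W=\{0^h\}$ or $W=Y$, and for $m\ge1$,
$$\Omega W=\Omega Y^{m-1}W\ \sqcup\ \bigsqcup_{t=0}^{m-2}\Omega0^hY^tW .$$
Use this partition with $W=\{0^h\}$ to define the $E_i$ for $i\in\mathrm{pre}(1)$, and with $W=Y$ to define the others. In both cases give the cell $\Omega Y^{m-1}W$ to a symbol of $\mathrm{pre}(k)$.

Now $B_1=\Omega0^h$. Each $E_i$ with $i\notin\mathrm{pre}(k)$ is therefore a disjoint union of tiles $B_1w$, where $|w|$ is a positive multiple of $h$. These tiles and $B_k$ partition $\Omega$. Their words are distinct, since the tiles $B_1w$ are disjoint and $B_k$ has the empty word. ∎

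We fix this marker system from now on.

**Lemma 4.** *Every strictly positive dyadic vector is a finite combination, with nonnegative dyadic coefficients, of vectors $\bar{\boldsymbol\tau}$ of tilings.*

*Proof.* Fix $j$ and a tiling $\tau$. The tiles $(j,w)$ with $|w|=\kappa_j$ are disjoint and cover a set of measure $s_j$. Cut the rest of $\Omega$ into cylinders $\Omega u$ of a common depth that is a multiple of $h$ and at least $d+h$. Fill each with $\tau u$. The result is a tiling $\tau'$ with
$$\bar{\boldsymbol\tau}'=\mathbf e_j+(1-s_j)\bar{\boldsymbol\tau}.$$
So $\mathbf e_j$ is a dyadic combination of vectors of tilings. Iterating the construction gives vectors that converge to $\mathbf e_j/s_j$. Lemma 2 now applies. ∎

### B. Dictionaries

Represent a word $x$ by the *token* $z^{l(x)}\mathbf e_{x^+}$. A *stock* is a finite sum of tokens $z^t\mathbf e_i$, with $t\in\mathbb Z$ and repetitions allowed. Expanding a phrase corresponds to the substitution
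$$z^t\mathbf e_i\ \longmapsto\ \sum_jA_{ij}z^{t+l_j}\mathbf e_j .$$
Write $\mathbf p\to\mathbf q$ if finitely many expansions turn $\mathbf p$ into $\mathbf q$. Such relations can be added, and they can be multiplied by powers of $z$.

The *weight* of a stock is $\bar{\mathbf p}=\mathbf p(1/2)$, and its *mass* is $\bar{\mathbf p}\mathbf r$. An expansion adds $2^{-t}\mathbf e_i(\mathbf R-\mathbf I)$ to the weight. Hence
$$\mathbf p\to\mathbf q\quad\Longrightarrow\quad\bar{\mathbf q}-\bar{\mathbf p}\in\Lambda:=\{\mathbf y(\mathbf R-\mathbf I):\mathbf y\text{ dyadic}\}. \tag{4}$$
In particular mass is conserved. An expansion divides the mass of a token according to the irreducible stochastic matrix $(R_{ij}r_j/r_i)$.

A cylinder can be cut into $2^h$ copies of itself, each $h$ bits deeper. The next lemma finds a stock with the same property. It also shows that almost all the mass of a token can be turned into copies of that stock.

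**Lemma 5.** *There is a nonzero stock $\mathbf p_*$ with the following property. For all $j$, $T$ and $\varepsilon>0$, there are a positive dyadic number $g_j$, an integer $N_j$, and a stock $\mathbf m_j$ with exponents at least $T$ and all entries of $\bar{\mathbf m}_j$ below $\varepsilon$, such that*
$$z^{l_j}\mathbf e_j\ \to\ \mathbf m_j+f(z)\,\mathbf p_* \tag{5}$$
*for every polynomial $f$ with nonnegative integer coefficients, with $f(1/2)=g_j$, and with all exponents at least $N_j$ and congruent to $\kappa_j$.*

*Proof.* Consider tokens $z^t\mathbf e_i$ with $t\equiv\varphi(i)$, and call $(t-\varphi(i))/h$ their *level*. Along an edge the level increases by $\lambda_{ij}/h\ge0$, and around a cycle it increases strictly. So we can expand tokens of level below $N$ until none remains. Denote the result by $\mathbf p^{[N]}$.

Let $U$ be the real vector space spanned by the tokens of levels $0,\dots,\max\lambda_{ij}/h$. The rule
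$$\Phi\mathbf p=(2z)^{-h}\mathbf p^{[1]}$$
defines a linear map on $U$, and $\Phi^N\mathbf p=(2z)^{-hN}\mathbf p^{[N]}$. In the basis of tokens, $\Phi$ has nonnegative rational entries. It conserves mass, so its matrix is stochastic when the tokens are rescaled to unit mass.

Fix an edge $i_0j_0$ with $\lambda_{i_0j_0}>0$. The level increments of the cycles through $i_0$ are closed under addition and have greatest common divisor 1. Hence, for all large $N$, from every token in $U$ some path reaches $i_0$ at level exactly $N-1$. Follow it by the edge to $j_0$. This shows that the image under $\Phi^N$ of every token contains the token with symbol $j_0$ and level $\lambda_{i_0j_0}/h-1$.

A stochastic matrix with a power that has a positive column has a unique stationary distribution, to which all distributions converge. The fixed space of $\Phi$ is thus a line. By rationality it is spanned by a stock $\mathbf p_*$, and
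$$\mathbf p_*\to(2z)^h\mathbf p_* . \tag{6}$$

Take $\mathbf p=z^{\varphi(j)}\mathbf e_j$. Then $\Phi^N\mathbf p$ converges to $\chi\mathbf p_*$ for some $\chi>0$. Choose a dyadic $g$ with $0<g<\chi$. For large $N$ the number $g2^{hN}$ is an integer, and
$$\mathbf p^{[N]}-g(2z)^{hN}\mathbf p_*=(2z)^{hN}(\Phi^N\mathbf p-g\mathbf p_*)$$
has nonnegative coefficients, so it is a stock. Its exponents tend to infinity with $N$. Its weight tends to $(\chi-g)\bar{\mathbf p}_*$, which we can make as small as we wish.

Multiply by $z^{l_j-\varphi(j)}$. This gives (5) for $f=g_j(2z)^{N_j}$, where $g_j=g2^{\varphi(j)-l_j}$ and $N_j=hN+l_j-\varphi(j)\equiv\kappa_j$.

For a general $f$, go through the exponents $t=N_j,N_j+h,\dots$. At each one, keep as many copies of $z^t\mathbf p_*$ as $f$ prescribes and apply (6) to the others. Since $f(1/2)=g_j$, there are always enough copies, and none is left over at the end. ∎

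**Lemma 6.** *Let $\mathbf a'$ be a strictly positive vector with $\mathbf a'-\sigma\bar{\mathbf p}_*\in\Lambda$ for a dyadic number $\sigma$. Then $\mathbf a'$ is a finite combination of weights $\bar{\mathbf q}$ of stocks with $\mathbf p_*\to\mathbf q$, with nonnegative dyadic coefficients whose sum is $\sigma$.*

*Proof.* Let $\mathcal V$ be the set of these weights, and fix $i$. Starting from $\mathbf p_*$, expand all tokens whose symbol is not $i$, and repeat. A finite irreducible chain hits $i$ with probability one, so the weights converge to a positive multiple of $\mathbf e_i$.

In particular some $\mathbf q$ contains a token with symbol $i$. Expanding that token shows that $\mathbf e_i(\mathbf R-\mathbf I)$ is a dyadic combination of members of $\mathcal V$. This holds for every $i$, so $\mathbf a'$ is such a combination too, and Lemma 2 applies. Multiplying by $\mathbf r$, which annihilates $\Lambda$, shows that the coefficients sum to $\sigma$. ∎

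### C. Matching phrases with tiles

*Proof of Proposition 1.* Let $a_i=\mu(E_i)$, so that $s_j=\sum_ia_iA_{ij}$. Apply Lemma 5 to every $j$, with the given $T$ and with $\varepsilon$ so small that $\sum_j\bar{\mathbf m}_j<\mathbf a$ in every coordinate.

*Step 1: tiles for the stocks $\mathbf m_j$.* For each $j$ and each token $z^t\mathbf e_i$ of $\mathbf m_j$, choose a cylinder $\Omega w\subseteq E_i$ of depth $t$, and place the tile $(j,w)$ in it. Since $t\ge d$ and the total measure needed in $E_i$ is below $a_i$, Kraft's construction makes all these cylinders disjoint.

The part $E_i'$ of $E_i$ not covered by tiles is a finite union of cylinders. The measures of the sets $E_i'$ form the strictly positive vector
$$\mathbf a'=\mathbf a-\sum_js_j\bar{\mathbf m}_j .$$

*Step 2: the two remainders agree.* By (4) and (5),
$$\bar{\mathbf m}_j+g_j\bar{\mathbf p}_*-2^{-l_j}\mathbf e_j\in\Lambda .$$
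Multiply by the dyadic number $s_j$ and sum over $j$. Put $\sigma=\sum_js_jg_j$, and note that $\sum_js_j2^{-l_j}\mathbf e_j=\mathbf a\mathbf R$. We obtain
$$\mathbf a-\mathbf a'+\sigma\bar{\mathbf p}_*-\mathbf a\mathbf R\in\Lambda .$$
Since $\mathbf a$ is dyadic, $\mathbf a-\mathbf a\mathbf R\in\Lambda$. Therefore $\mathbf a'-\sigma\bar{\mathbf p}_*\in\Lambda$.

Lemma 6 now represents $\mathbf a'$ with coefficients of sum $\sigma$. Lemma 4 represents $\mathbf g=(g_1,\dots,g_n)$, and by (3) its coefficients also sum to $\sigma$. View the two lists of coefficients as subdivisions of the interval $[0,\sigma]$, and take their common refinement. This gives finitely many positive dyadic numbers $\theta_k$, tilings $\tau^k$, and stocks $\mathbf q^k$ with $\mathbf p_*\to\mathbf q^k$, such that
$$\mathbf g=\sum_k\theta_k\bar{\boldsymbol\tau}^k,\qquad \mathbf a'=\sum_k\theta_k\bar{\mathbf q}^k . \tag{7}$$

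*Step 3: one count for both sides.* Let $N$ be a sufficiently large multiple of $h$. In particular all $\theta_k2^N$ are integers. Writing $m_{j,i}(z)$ for the $i$-th entry of $\mathbf m_j$, define
$$M_{ji}(z)=m_{j,i}(z)+\sum_k\theta_k(2z)^N\,\tau^k_j(z)\,q^k_i(z). \tag{8}$$

First read (8) with $j$ fixed. By (7), the polynomial $f_j=\sum_k\theta_k(2z)^N\tau^k_j(z)$ meets the requirements of Lemma 5. Apply (5), and then expand into $\mathbf q^k$ every copy of $\mathbf p_*$ in the $k$-th summand. This gives
$$z^{l_j}\mathbf e_j\to(M_{j1},\dots,M_{jn}).$$
Perform these expansions on actual words, starting from the dictionary $\mathcal X$. The result is a dictionary $\mathcal D$ with
$$\sum_{x\in\mathcal D:\ x^-=j,\ x^+=i}z^{l(x)}=M_{ji}(z).$$

Next read (8) with $i$ fixed. The polynomial $\sum_k\theta_k(2z)^Nq^k_i(z)$ has nonnegative integer coefficients. By (7) its value at $1/2$ is $\mu(E'_i)$. For large $N$ its exponents exceed $T$, the depths of the cylinders that make up $E'_i$, and all word lengths used in Step 1.

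So $E_i'$ can be partitioned into cylinders as follows: for each $k$ and each token $z^t\mathbf e_i$ of $\mathbf q^k$, there are $\theta_k2^N$ cylinders of depth $N+t$. Fill each such cylinder $\Omega u$ with $\tau^ku$. Together with the tiles of Step 1, this partitions $E_i$. The sum of $z^{|w|}$ over the tiles $(j,w)$ of type $j$ in this partition is again $M_{ji}(z)$.

The words of all the tiles are distinct. Within a filled cylinder this is part of the definition of a tiling. Words from different filled cylinders have suffixes that define disjoint cylinders. The words of Step 1 are distinct from each other and shorter than the rest.

We can therefore match each phrase $x$ with its own tile, of type $x^-$, contained in $E_{x^+}$, and with a word of length $l(x)$. Let $c(x)$ be that word. It has at least $T$ bits, and the hypotheses of Lemma 1 hold. ∎

## V. Entropy rate and perfect codes

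Consider a stationary Markov source with irreducible transition matrix $\mathbf P$ and entropy rate $\mathcal H>0$. Let $A_{ij}=1$ exactly when $P_{ij}>0$. For a word or a cycle $x$, let $P(x)$ be the product of its transition probabilities. Call a uniquely decodable table code *perfect* if the number of bits per source symbol tends almost surely to $\mathcal H$.

Lengths with $\rho(\mathbf Q)=1$ determine Shannon's chain [8],
$$P_{ij}=A_{ij}2^{-l_j}r_j/r_i . \tag{9}$$
For this chain $l(x)=-\log P(x)+O(1)$, so Theorem 1 provides a perfect code. The three sources of [3] have this form. The next theorem finds all sources with a perfect code.

**Theorem 2.** *An irreducible first-order Markov source with $\mathcal H>0$ has a perfect table code if and only if both of the following conditions hold.*

*(i) For every cycle $\gamma$, the number $\log P(\gamma)$ is an integer.*

*(ii) There are a set $I\subseteq\mathcal X$ that meets every cycle, and positive numbers $u_i$ and $v_j$, such that $P_{ij}=u_iv_j$ whenever $i\in I$ and $P_{ij}>0$.*

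*Proof.* Fix a path from 1 to each symbol $i$, and let $\eta_i$ be its probability. On each edge define $\nu_{ij}$ by
$$P_{ij}=2^{-\nu_{ij}}\eta_j/\eta_i . \tag{10}$$
The sum of $\nu$ around a cycle $\gamma$ is $-\log P(\gamma)$. Also, $2^{-\nu_{ij}}$ is the ratio of the probabilities of two cycles through 1. Thus all $\nu_{ij}$ are rational if all $\log P(\gamma)$ are, and likewise for integers.

*Necessity.* The phrases of a perfect code form a finite Markov chain, with transition probabilities $\Pi_{xy}=P_{x^+y^-}P(y)$. Let $\mathcal K$ be a closed irreducible class that is reached with positive probability. By the ergodic theorem and perfection, the stationary mean of $|c|$ on $\mathcal K$ equals the entropy rate of the phrase chain on $\mathcal K$.

Let $\rho$ and $\mathbf r$ be the spectral radius and a positive right eigenvector of the matrix $(A_{x^+y^-}2^{-|c(y)|})_{x,y\in\mathcal K}$. By (1), applied to the alphabet $\mathcal K$, we have $\rho\le1$. The matrix
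$$\Pi^*_{xy}=A_{x^+y^-}2^{-|c(y)|}\,r_y/(\rho\, r_x)$$
is stochastic. Under $\Pi$, the stationary mean of $\log(\Pi_{xy}/\Pi^*_{xy})$ equals $\log\rho\le0$. It is also an average of relative entropies. Hence $\rho=1$ and
$$P_{x^+y^-}P(y)=2^{-|c(y)|}\,r_y/r_x\qquad(x,y\in\mathcal K,\ xy\text{ admissible}). \tag{11}$$

Let $I=\{x^+:x\in\mathcal K\}$. For each $i\in I$ fix a phrase of $\mathcal K$ that ends in $i$. For each successor $j$ of a symbol of $I$ fix a phrase that begins with $j$; it belongs to $\mathcal K$ because $\mathcal K$ is closed. Then (11) gives $P_{ij}=u_iv_j$.

Given a cycle $\gamma$, start with a phrase of $\mathcal K$, walk to $\gamma$, and repeat $\gamma$ forever. All phrases of this sequence are in $\mathcal K$, so $I$ meets $\gamma$. This proves (ii).

Along the same sequence, some phrase ends twice at the same position of $\gamma$. Multiplying (11) between these two times shows that a positive power of $P(\gamma)$ is an integer power of two. So the $\nu_{ij}$ are rational. Let $k$ be a common denominator, and put $W_{ij}(z)=A_{ij}z^{k\nu_{ij}}$.

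By (10), $\mathbf W(2^{-1/k})$ is similar to $\mathbf P$. The Laurent polynomial $\det(\mathbf I-\mathbf W(z))$ therefore vanishes at $2^{-1/k}$. It has integer coefficients, and $2z^k-1$ is irreducible over $\mathbb Q$, so it also vanishes at $2^{-1/k}e^{2\pi\sqrt{-1}/k}$. Consequently some nonzero complex vector $\boldsymbol\xi$ satisfies
$$\xi_i=\sum_jP_{ij}e^{2\pi\sqrt{-1}\,\nu_{ij}}\xi_j\qquad\text{for all } i .$$
If $|\xi_i|$ is maximal, this forces $\xi_i=e^{2\pi\sqrt{-1}\,\nu_{ij}}\xi_j$ for every successor $j$. By irreducibility the same equality holds on every edge. So $\nu$ has an integer sum around every cycle, which is (i).

*Sufficiency.* By (i) the $\nu_{ij}$ are integers. By (ii) and (10), there are real numbers $\alpha_i,\beta_j$ with $\nu_{ij}=\alpha_i+\beta_j$ on all edges with $i\in I$. Replacing them by $\lfloor\alpha_i\rfloor$ and $\lceil\beta_j\rceil$ preserves these integer sums, so we may take them to be integers.

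A *segment* is an admissible word whose last symbol, and no other, lies in $I$. Since $I$ meets every cycle, the segments form a finite dictionary. Call a segment *regular* if its first symbol has a predecessor in $I$. Only the first segment of a source sequence can be irregular. The regular segments form an irreducible Markov chain, and every symbol of $I$ ends some regular segment.

For a regular segment $y$, let $\nu(y)$ be the sum of $\nu$ over its edges, and put
$$l_y=\beta_{y^-}+\nu(y)+\alpha_{y^+},\qquad r_y=2^{\alpha_{y^+}}\eta_{y^+}.$$
By (10), an admissible transition from segment $x$ to segment $y$ has probability $2^{-l_y}r_y/r_x$. So the integer lengths $l_y$ give spectral radius 1. Every cycle has probability below 1, because $\mathcal H>0$, and therefore has positive length.

Apply Proposition 1 to the alphabet of regular segments. Take $T>d+J$, where $J$ is the number of irregular segments. Add each irregular segment $x$ to the dictionary. Give it a codeword of $d+J$ bits with $\Omega c(x)\subseteq E_y$, where $y$ is a regular segment with $y^+=x^+$. There are at least $2^J$ choices each time, so these codewords can be distinct.

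Inclusion (2) remains valid. The proof of Lemma 1 therefore applies unless one of the two final phrases is irregular. In that case the phrase is its whole sequence, and the encoding has $d+J<T$ bits. The other sequence must then be the same single phrase. So the code is uniquely decodable.

Finally, the transition probabilities telescope. A sequence $x$ made of whole phrases is encoded in $-\log P(x)+O(1)$ bits, so the code is perfect. ∎

If all $P_{ii}$ are positive, then $I=\mathcal X$ and the segments are single symbols. Such a source has a perfect code exactly when it has the form (9) with positive integer lengths. For these sources, the pattern seen in the examples of [3] is the only possible one.

Equation (11) also shows what is gained by giving up the classical Kraft inequality. Suppose a perfect code satisfies it. Then no transition within $\mathcal K$ is forbidden, since otherwise $\rho<1$. Hence $\mathbf r$ is constant, and the rows of $\mathbf P$ indexed by $I$ coincide. The source of Section II has no two equal rows, and no single symbol meets all its cycles. So it has no perfect prefix-free code on any dictionary.

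That source has no perfect code on fixed blocks either. Any two blocks of $m$ symbols have a common successor. Thus (11) makes $\mathbf r$ constant and gives every block $m$ bits, which we saw to be impossible.

The saving below entropy found in [3] is also general. For any perfect code, the stationary phrases $Y_1,Y_2,\dots$ on $\mathcal K$ satisfy, by (11),
$$E\big[|c(Y_1)|+\dots+|c(Y_k)|\big]=kH(Y_2|Y_1)=H(Y_1,\dots,Y_k)-I(Y_1;Y_2).$$
Unless the phrases are independent, this is below their entropy for every $k$.

The authors of [3] also ask for a counterpart of Huffman's procedure. For table codes, even recognizing zero redundancy is hard.

**Corollary 1.** *Given a rational irreducible $\mathbf P$ with $\mathcal H>0$, it is NP-complete to decide whether a perfect table code exists.*

*Proof.* Condition (i) is checked by computing the ratios $2^{-\nu_{ij}}$ in (10). Given $I$, condition (ii) is checked by testing the complement of $I$ for cycles and propagating $u$ and $v$ along a spanning forest. So the problem is in NP.

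Given a 3-SAT formula, make a directed triangle on the three literal occurrences of each clause. Give its edges probability $\delta$, where $1/\delta$ is a sufficiently large power of two of polynomial size. For each contradictory pair of occurrences $a,b$, add two symbols $y,y'$ with $P_{ay}=P_{ay'}=P_{by}=\delta$ and $P_{by'}=2\delta$. Complete the row of each occurrence with at least one private new successor, each of probability $\delta$.

Let all the new symbols lead to a hub. Let the hub lead to each occurrence through a private intermediate symbol, with probabilities that are powers of two. The chain is irreducible and satisfies (i).

A set $I$ as in (ii) contains an occurrence from every clause and contains no contradictory pair, so the formula is satisfiable. Conversely, given a satisfying assignment, take the hub and one true occurrence from each clause. This set meets every cycle and its rows have disjoint supports, so (ii) holds. ∎

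## VI. Further considerations

The closest earlier techniques come from coding for constrained channels, a connection anticipated in [3]. State splitting [9] and its variable-length form [10] turn an eigenvector of the constraint graph into a code, and can attain a rational capacity exactly. The correspondence between data words and constrained words is then allowed to depend on a state or on neighbouring words. Codes in which it is one fixed table have been studied since Franaszek [11], and with look-ahead by Hollmann [12]; see [13] for a recent account of variable-length encoders. Our marker sets play the role of the look-ahead sets in that literature. We are not aware of a result there that provides a single finite table at equality for every irreducible graph. The product form in (8) is what makes this possible here.

Several other ingredients are classical. Injectivity of a letter-to-word code on a restricted language was studied by Al. A. Markov [14]. Stocks modulo expansion are a form of Krieger's dimension group [15, Ch. 7], and $\mathbf p_*$ is the stationary overshoot distribution of Markov renewal theory. Decoding in the direction opposite to encoding is familiar from asymmetric numeral systems [16], where the encoder carries a state.

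Some questions remain. We give no useful bound on the size of the dictionary, and we do not characterize the lengths available to single symbols or to fixed blocks. In the case of equality our codes parse from left to right and decode, with bounded look-ahead, from right to left. Reversing the graph exchanges the two directions, but we do not know when both operations can run in the same direction with bounded delay. Finally, [4] extends (1) to finite-state sources whose state need not be determined by a bounded number of past symbols. Whether Theorem 1 holds for those sources is open.
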